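\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prob}[dfn]{Problem}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathsf Q}
\newcommand{\cR}{\mathsf R}
\newcommand{\cV}{\mathsf V}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An Exact and Horizon-Free Condition for Bayesian Differential Privacy of Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian differential privacy asks that, for each event, the differential privacy inequality hold with probability at least $\gamma$ for two inputs drawn independently from a prior.
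For linear dynamical systems with a Gaussian prior, Sugiura, Ito and Kashima gave a sufficient condition on Gaussian noise.
The variance it requires grows linearly with the time horizon, and the infinite horizon case was left open.
In this study, we derive a necessary and sufficient condition for every $\gamma\ge 0.83$ and all privacy parameters $(\eps,\delta)$.
It compares one eigenvalue with a threshold that depends on neither the horizon nor the dimensions.
The proof rests on a comparison inequality showing that half-spaces are the worst events.
For all remaining $\gamma$, we decide whether noise is needed and determine it up to a horizon-independent factor.
As consequences, we obtain the minimum energy Gaussian noise and an exact $H^\infty$ criterion under which noise of finite power gives Bayesian differential privacy over the infinite horizon.
\end{abstract}

\section{Introduction}\label{sec:intro}
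Networked control systems publish signals from which the behavior of their users can be inferred.
Differential privacy~\cite{Dwork} quantifies how well added noise prevents such inference, and it has been developed for filtering and control in~\cite{LeNy,Kawano}.
Its guarantee covers pairs of inputs within a prescribed distance.
When a prior distribution of the data is available, one can instead protect the pairs that the prior generates.
For static data, this idea underlies random differential privacy~\cite{Hall} and Bayesian differential privacy~\cite{Triastcyn}.

Sugiura, Ito and Kashima~\cite{SIK} formulated Bayesian differential privacy (BDP) for linear dynamical systems and gave a sufficient condition for a Gaussian mechanism to satisfy it.
Their condition contains a $\chi^2$ quantile with as many degrees of freedom as the input sequence has entries.
The required noise therefore diverges with the horizon, from which they concluded that finite noise cannot give BDP over the infinite horizon.
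The exact calibration of the Gaussian mechanism for a fixed pair of inputs, due to Balle and Wang~\cite{Balle} (see also~\cite{Dong}), improves a constant in this condition but leaves the quantile in place.
More recently, Liu, Kawano and Cao~\cite{Liu1,Liu2} obtained necessary and sufficient conditions for Gaussian systems under pointwise maximal leakage.
That is a different privacy notion, and the condition in~\cite{Liu1} also contains a dimension-dependent $\chi^2$ quantile.
To our knowledge, no exact condition for the notion of~\cite{SIK} has been given.

In this study, we give such a condition (Theorem~\ref{thm:main}).
It has the same form as that of~\cite{SIK}, but its threshold is the best possible and is independent of the horizon.
It holds for all $(\eps,\delta)$ whenever the confidence level $\gamma$ is at least $3/4+1/(4\pi)<0.83$.
Two known tools, the Neyman--Pearson lemma and the Gaussian isoperimetric inequality, reduce the question to one dimension and remove the horizon.
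Exactness needs a further step, a comparison inequality for two independent copies of a Lipschitz function of a Gaussian vector (Lemma~\ref{lem:comparison}), which shows that half-spaces are the worst events.
This resembles Borell's theorem on noise stability~\cite{Borell85}.
Here, however, half-spaces are in general not extremal when the noise is small, and some restriction on $\gamma$ is unavoidable (Remark~\ref{rem:range}).

Section~\ref{sec:known} recalls the setting and the known condition.
Section~\ref{sec:exact} proves the exact condition and extends it to the infinite horizon.
Section~\ref{sec:design} finds the Gaussian noise of minimum energy, Section~\ref{sec:example} evaluates the saving, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\lambda_{\max}$ for the largest eigenvalue.
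The symbols $\succ$ and $\succeq$ refer to the order of symmetric matrices.
A capital letter such as $U_T$ stacks the samples $u(0),\dots,u(T)$.
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\cQ\coloneqq1-\Phi$.
The variables $Z,Z',Z_1,Z_2,\dots$ are independent and standard normal.
Throughout, $\eps>0$, $0<\delta<1$ and $0<\gamma<1$, and $0^{-1/2}\coloneqq\infty$.

\section{Known condition for Bayesian differential privacy}\label{sec:known}
We work with the system
\begin{align}
\left\{\begin{array}{l}
x(t+1)=Ax(t)+Bu(t),\quad x(0)=0,\\
y(t)=Cx(t)+Du(t),
\end{array}\right.\label{eq:sys}
\end{align}
whose input $u(t)\in\bR^m$ is private and whose output is $y(t)\in\bR^q$.
Then $Y_T=N_TU_T$, where $N_T$ is the block lower triangular Toeplitz matrix with first block column $D,CB,\dots,CA^{T-1}B$.
The prior is $U_T\sim\cN(0,\Sigma)$ with $\Sigma\succeq0$.
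The \emph{Gaussian mechanism} publishes
\begin{align}
Y_{w,T}=N_TU_T+W_T,\quad W_T\sim\cN(\mu_w,\Sigma_w),\label{eq:mech}
\end{align}
where $\Sigma_w\succ0$ and $W_T$ is independent of $U_T$.
For a Borel set $\cS\subset\bR^{(T+1)q}$, put $p_\cS(U)\coloneqq\bP[N_TU+W_T\in\cS]$.
With an independent copy $U_T'$ of $U_T$, the \emph{violation probability} of $\cS$ is
\begin{align}
\beta(\cS)\coloneqq\bP\bigl[p_\cS(U_T)>\e^\eps p_\cS(U'_T)+\delta\bigr].\label{eq:beta}
\end{align}

\begin{dfn}[{\cite[Definition 6]{SIK}}]\label{def:BDP}
The mechanism is \emph{$(\gamma,\eps,\delta)$-BDP} at time $T$, for the given prior, if $\beta(\cS)\le1-\gamma$ for every Borel set $\cS$.
\end{dfn}

Both the known condition and ours are stated in terms of
\begin{align}
\cO_T\coloneqq\Sigma^{1/2}N_T^\top\Sigma_w^{-1}N_T\Sigma^{1/2}.
\end{align}

\begin{thm}[{\cite[Theorem 7]{SIK}}]\label{thm:old}
Let $\Sigma\succ0$ and $\delta<1/2$.
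The mechanism \eqref{eq:mech} is $(\gamma,\eps,\delta)$-BDP at time $T$ if
\begin{align}
\lambda_{\max}^{-1/2}(\cO_T)\ge c(\gamma,T)\cR(\eps,\delta).\label{eq:old}
\end{align}
Here $c(\gamma,T)^2/2$ is the $\gamma$-quantile of $\chi^2_{(T+1)m}$, and $\cR=\cR(\eps,\delta)$ is the positive solution of $\cQ(\eps\cR-1/(2\cR))=\delta$.
\end{thm}

By the law of large numbers, $c(\gamma,T)^2\sim2(T+1)m$ as $T\to\infty$.

\section{Exact condition for Bayesian differential privacy}\label{sec:exact}

\subsection{Formulation}
We measure probabilities on the scale of $\Phi^{-1}$. Define
\begin{align*}
&x_-\coloneqq\Phi^{-1}(\delta),\quad x_+\coloneqq\Phi^{-1}\bigl((1-\delta)\e^{-\eps}\bigr),\\
&\psi(x)\coloneqq\Phi^{-1}\bigl(\e^\eps\Phi(x)+\delta\bigr),\quad x<x_+ .
\end{align*}
Note that $x_-<x_+$ if and only if $\delta(1+\e^\eps)<1$.
The function $\psi$ is a smooth increasing bijection from $(-\infty,x_+)$ onto $(x_-,\infty)$, and $\psi(x)>x$.
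We set $\psi=\infty$ on $[x_+,\infty)$ and $\psi^{-1}=-\infty$ on $(-\infty,x_-]$.
For all $x,y\in\bR$,
\begin{align*}
\Phi(y)>\e^\eps\Phi(x)+\delta\ \Leftrightarrow\ y>\psi(x)\ \Leftrightarrow\ x<\psi^{-1}(y),
\end{align*}
and these pairs $(x,y)$ form an open set.

Since $\psi(x)-x$ diverges at both ends of $(-\infty,x_+)$, the minimum
\begin{align}
\Delta=\Delta(\eps,\delta)\coloneqq\min_x\,(\psi(x)-x)
\end{align}
is attained and positive.
For $d>0$, we have $d\le\Delta$ if and only if $\Phi(x+d)-\e^\eps\Phi(x)\le\delta$ for all $x$.
The left-hand side is largest at $x=-\eps/d-d/2$, so $\Delta$ is the solution of
\begin{align}
\cQ\Bigl(\frac\eps\Delta-\frac\Delta2\Bigr)-\e^\eps\cQ\Bigl(\frac\eps\Delta+\frac\Delta2\Bigr)=\delta .\label{eq:Delta}
\end{align}
This is the calibration of~\cite{Balle}.
The left-hand side of \eqref{eq:Delta} increases with $\Delta$ and is less than $\delta$ at $1/\cR$, so $1/\Delta<\cR$.

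The threshold will be defined by the scalar function
\begin{align}
\cV(s)&\coloneqq\sup_{b\in\bR}\bP\bigl[b+sZ>\psi(b+sZ')\bigr]\nonumber\\
&=\sup_{b\in\bR}\int_\bR\cQ\Bigl(\frac{\psi(b+sz)-b}{s}\Bigr)\varphi(z)\,dz,\quad s>0,\label{eq:V}
\end{align}
which depends only on $(\eps,\delta)$.
We call $h\in C^1(\bR)$ \emph{$s$-regular} if $h'\ge1/s$.
For such $h$, put
\begin{align*}
J(h)\coloneqq\bP[X>\psi(X')],
\end{align*}
where $X,X'$ are independent with distribution function $\Phi\circ h$.
Thus $\cV(s)$ is the supremum of $J$ over the affine functions $h(x)=(x-b)/s$.

The reduction to one dimension uses two known facts about a standard Gaussian vector $\zeta$ of any dimension.
\begin{itemize}
\item[(F1)] If a Borel set $E$ and its complement have positive Lebesgue measure, then $y\mapsto\Phi^{-1}(\bP[y+\zeta\in E])$ is $1$-Lipschitz.
This is the Neyman--Pearson lemma for two shifted Gaussians, as used in~\cite{Dong} and in randomized smoothing~\cite{Salman}.
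\item[(F2)] If $f$ is $s$-Lipschitz and $F$ is the distribution function of $f(\zeta)$, then $F(x+sr)\ge\Phi(\Phi^{-1}(F(x))+r)$ for $x\in\bR$ and $r>0$.
This is the Gaussian isoperimetric inequality~\cite{Borell75,ST} applied to the set $\{f\le x\}$.
\end{itemize}

\begin{lem}\label{lem:reduction}
If $L\coloneqq\lambda_{\max}^{1/2}(\cO_T)>0$, then
\begin{align*}
\cV(L)\le\sup_\cS\beta(\cS)\le\sup\{J(h): h\text{ is $L$-regular}\}.
\end{align*}
\end{lem}
\begin{proof}
Let $M\coloneqq\Sigma_w^{-1/2}N_T\Sigma^{1/2}$, so that $\|M\|=L$.
We may write $U_T=\Sigma^{1/2}\xi$ and
\begin{align}
\Sigma_w^{-1/2}(Y_{w,T}-\mu_w)=M\xi+\zeta\label{eq:white}
\end{align}
with independent standard Gaussian vectors $\xi,\zeta$.
Then $p_\cS(U_T)=\bP[M\xi+\zeta\in E\mid\xi]$ for $E\coloneqq\Sigma_w^{-1/2}(\cS-\mu_w)$.

Let $\omega$ be a unit vector with $|M^\top\omega|=L$.
For the half-space $E=\{y:\omega^\top y>-b\}$, we have $p_\cS(U_T)=\Phi(b+\omega^\top M\xi)$ and $\omega^\top M\xi\sim\cN(0,L^2)$.
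Taking the supremum over $b$ gives the first inequality.

Now let $\cS$ be arbitrary.
If $E$ or its complement is a null set, then $p_\cS$ is constant and $\beta(\cS)=0$.
Otherwise, by (F1), $p_\cS(U_T)=\Phi(f(\xi))$ with an $L$-Lipschitz $f$, and $\beta(\cS)=\bP[f(\xi)>\psi(f(\xi'))]$ for an independent copy $\xi'$.
For $0<\eta<1$ and $Z$ independent of $\xi$, put
\begin{align*}
X_\eta\coloneqq\sqrt{1-\eta^2}\,f(\xi)+\eta LZ .
\end{align*}
This is an $L$-Lipschitz function of $(\xi,Z)$, and it has a positive continuous density.
By (F2), its distribution function is $\Phi\circ h_\eta$ with an $L$-regular $h_\eta$.
As $\eta\to0$, $X_\eta\to f(\xi)$ almost surely.
The set $\{y>\psi(x)\}$ is open, so Fatou's lemma gives $\beta(\cS)\le\liminf_{\eta\to0}J(h_\eta)$.
\end{proof}

\subsection{Extremality of half-spaces}
We next show that the two bounds in Lemma~\ref{lem:reduction} agree when the noise is large enough.
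This does not follow from monotonicity.
Raising a value of $X$ makes it more likely to exceed $\psi(X')$, but it raises the same value of $X'$ as well.
The following lemma gives a condition under which stretching the distribution away from its median has a favorable net effect.

\begin{lem}\label{lem:comparison}
Suppose that $s>0$ satisfies
\begin{align}
\bigl(a-\psi^{-1}(a)\bigr)\bigl(\psi(a)-a\bigr)\ge s^2\quad\text{for all }a\in\bR .\label{eq:product}
\end{align}
Then $J(h)\le\cV(s)$ for every $s$-regular $h$.
\end{lem}
The left-hand side of \eqref{eq:product} is infinite unless $x_-<a<x_+$.

\begin{proof}
\emph{Step 1: a scalar inequality.}
For $z\ge0$, $\bar z>0$ and $\alpha\in[1/\bar z,\infty]$, we claim that
\begin{align}
\varphi(z)\cQ(\bar z)\le\varphi(\bar z)\bigl(\Phi(z)-\Phi(z-\alpha)\bigr).\label{eq:scalar}
\end{align}
On $[0,\infty)$, the function $1_{[0,1/\bar z]}(t)-\e^{-\bar zt}$ has integral zero and changes sign once, from positive to negative.
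Its integral against the decreasing function $\e^{-t^2/2}$ is therefore nonnegative (Steffensen's inequality). Hence
\begin{align*}
\frac{\cQ(\bar z)}{\varphi(\bar z)}&=\int_0^\infty\e^{-\bar zt-t^2/2}dt\le\int_0^{1/\bar z}\e^{-t^2/2}dt\\
&\le\int_0^\alpha\e^{zt-t^2/2}dt=\frac{\Phi(z)-\Phi(z-\alpha)}{\varphi(z)} .
\end{align*}

\emph{Step 2: interpolation.}
Let $b$ be the zero of $h$, and put $\rho(x)\coloneqq h(x)-(x-b)/s$.
Then $\rho'\ge0$ and $\rho(b)=0$.
For $\theta\in[0,1]$, define
\begin{align*}
h_\theta(x)\coloneqq(x-b)/s+\theta\rho(x),\quad F_\theta\coloneqq\Phi\circ h_\theta .
\end{align*}
Each $h_\theta$ is $s$-regular and vanishes at $b$.
By Scheff\'e's lemma, $dF_\theta$ is continuous in $\theta$ in total variation, so $J(h_\theta)$ is continuous on $[0,1]$.
Since $h_1=h$ and $J(h_0)\le\cV(s)$, it suffices to show that $J(h_\theta)$ has a nonpositive derivative on $(0,1)$.

Changing the laws of $X$ and $X'$ one at a time gives
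\begin{align*}
J(h_{\theta'})-J(h_\theta)={}&\int_{x_-}^\infty(F_{\theta'}-F_\theta)(\psi^{-1}(y))\,dF_\theta(y)\\
&-\int_{-\infty}^{x_+}(F_{\theta'}-F_\theta)(\psi(x))\,dF_{\theta'}(x).
\end{align*}
Because $\rho(x)(x-b)\ge0$, we have $|\rho|\le|h_\theta|/\theta$.
Thus $\partial_\theta F_\theta=\rho\,\varphi(h_\theta)$ is bounded in absolute value by $1/\theta$.
Fix $\theta\in(0,1)$, divide by $\theta'-\theta$, and let $\theta'\to\theta$.
Bounded convergence and continuity in total variation yield
\begin{align}
\frac{d}{d\theta}J(h_\theta)=\int\rho\,d\nu_0-\int\rho\,d\nu_1,\label{eq:derivative}
\end{align}
where, with $g\coloneqq\varphi\circ h_\theta$, the finite measures $\nu_0,\nu_1$ are
\begin{align*}
\nu_0(E)&\coloneqq\int_{x_-}^\infty(1_Eg)(\psi^{-1}(y))\,dF_\theta(y),\\
\nu_1(E)&\coloneqq\int_{-\infty}^{x_+}(1_Eg)(\psi(x))\,dF_\theta(x).
\end{align*}
Both integrals in \eqref{eq:derivative} converge absolutely, since $\rho g$ is bounded.
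By Fubini's theorem,
\begin{align*}
\int\rho\,d\nu_i={}&\int_b^\infty\rho'(a)\,\nu_i((a,\infty))\,da\\
&-\int_{-\infty}^b\rho'(a)\,\nu_i((-\infty,a))\,da .
\end{align*}
It therefore remains to prove
\begin{align}
\nu_0((a,\infty))&\le\nu_1((a,\infty)),&&a\ge b,\label{eq:right}\\
\nu_1((-\infty,a))&\le\nu_0((-\infty,a)),&&a\le b.\label{eq:left}
\end{align}

\emph{Step 3: comparison of the tails.}
Put $\alpha_-\coloneqq(a-\psi^{-1}(a))/s$ and $\alpha_+\coloneqq(\psi(a)-a)/s$.
These lie in $(0,\infty]$, and $\alpha_-\alpha_+\ge1$ by \eqref{eq:product}.
Note that $g$ increases on $(-\infty,b]$ and decreases on $[b,\infty)$.

Let $a\ge b$.
If $a\ge x_+$, the left-hand side of \eqref{eq:right} is zero.
Otherwise put $z\coloneqq h_\theta(a)\ge0$ and $\bar z\coloneqq h_\theta(\psi(a))\ge z+\alpha_+$.
Only $y>\psi(a)$ contribute to $\nu_0((a,\infty))$, and for them $g(\psi^{-1}(y))\le\varphi(z)$. Hence
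\begin{align*}
\nu_0((a,\infty))\le\varphi(z)\cQ(\bar z).
\end{align*}
For $x\in(\psi^{-1}(a),a)$ we have $\psi(x)\in(a,\psi(a))$, and so $g(\psi(x))\ge\varphi(\bar z)$.
The image of $(\psi^{-1}(a),a)$ under $h_\theta$ contains $(z-\alpha_-,z)$. Hence
\begin{align*}
\nu_1((a,\infty))\ge\varphi(\bar z)\bigl(\Phi(z)-\Phi(z-\alpha_-)\bigr).
\end{align*}
As $\alpha_-\ge1/\alpha_+\ge1/\bar z$, inequality \eqref{eq:scalar} proves \eqref{eq:right}.

Let $a\le b$.
If $a\le x_-$, the left-hand side of \eqref{eq:left} is zero.
Otherwise put $z\coloneqq-h_\theta(a)\ge0$ and $\bar z\coloneqq-h_\theta(\psi^{-1}(a))\ge z+\alpha_-$.
Only $x<\psi^{-1}(a)$ contribute to $\nu_1((-\infty,a))$, which is thus at most $\varphi(z)\cQ(\bar z)$.
For $y\in(a,\psi(a))$ we have $\psi^{-1}(y)\in(\psi^{-1}(a),a)$, and so
\begin{align*}
\nu_0((-\infty,a))&\ge\varphi(\bar z)\bigl(\Phi(-z+\alpha_+)-\Phi(-z)\bigr)\\
&=\varphi(\bar z)\bigl(\Phi(z)-\Phi(z-\alpha_+)\bigr).
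\end{align*}
As $\alpha_+\ge1/\alpha_-\ge1/\bar z$, inequality \eqref{eq:scalar} proves \eqref{eq:left}.
\end{proof}

Condition \eqref{eq:product} need not be checked separately, because it can fail only if some half-space already has a large violation probability.

\begin{lem}\label{lem:triangle}
If $\cV(s)\le\frac14-\frac1{4\pi}$, then \eqref{eq:product} holds.
\end{lem}
\begin{proof}
We first show that $\psi$ is convex on $(-\infty,x_+)$.
Write $y=\psi(x)>x$.
Then $\psi'(x)=\e^\eps\varphi(x)/\varphi(y)$ and $(\log\psi')'(x)=y\psi'(x)-x$, so we need
\begin{align*}
\e^\eps y/\varphi(y)\ge x/\varphi(x).
\end{align*}
For $y\ge0$, this holds because $\e^\eps>1$ and $t/\varphi(t)$ increases on $\bR$.
For $y<0$, use $\e^\eps\le\Phi(y)/\Phi(x)$ and the fact that
\begin{align*}
t\,\Phi(t)/\varphi(t)=-\int_0^\infty\e^{-r-r^2/(2t^2)}dr
\end{align*}
increases on $t<0$. These give
\begin{align*}
\frac{\e^\eps y}{\varphi(y)}\ge\frac{1}{\Phi(x)}\,\frac{y\,\Phi(y)}{\varphi(y)}\ge\frac{x}{\varphi(x)} .
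\end{align*}

Suppose now that \eqref{eq:product} fails at $a$.
Then $x_-<a<x_+$ and $\alpha_-\alpha_+<1$, with $\alpha_\pm$ as in the preceding proof.
Monotonicity gives $\psi(a+sz')\le a$ for $z'\le-\alpha_-$.
Convexity gives
\begin{align*}
\psi(a+sz')\le a+s\alpha_+(1+z'/\alpha_-),\quad-\alpha_-\le z'\le0 .
\end{align*}
Hence $a+sz>\psi(a+sz')$ at every point $(z',z)$ of the quadrant $z'<0<z$ outside the closed triangle with vertices $(0,0)$, $(-\alpha_-,0)$ and $(0,\alpha_+)$.
The triangle has area less than $1/2$, and the standard Gaussian density on the plane is at most $1/(2\pi)$.
Taking $b=a$ in \eqref{eq:V} gives $\cV(s)>\frac14-\frac1{4\pi}$.
\end{proof}

\subsection{Necessary and sufficient condition for noise scale}
We can now prove the main result. Put
\begin{align*}
\gamma_0\coloneqq\frac34+\frac1{4\pi}=0.8295\ldots,\quad
\bar\kappa\coloneqq\frac{\sqrt2\,\cQ^{-1}(1-\gamma)}{\Delta(\eps,\delta)} .
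\end{align*}

\begin{thm}\label{thm:main}
Consider the Gaussian mechanism \eqref{eq:mech} with the prior $\cN(0,\Sigma)$ and any horizon $T$.
\begin{enumerate}
\item[(i)] Suppose that
\begin{align}
\gamma\ge\gamma_0,\quad\text{or}\quad\gamma>\tfrac34\ \text{and}\ \delta(1+\e^\eps)\ge1 .\label{eq:range}
\end{align}
Then the mechanism is $(\gamma,\eps,\delta)$-BDP at time $T$ if and only if
\begin{align}
\lambda_{\max}^{-1/2}(\cO_T)\ge\kappa,\label{eq:new}
\end{align}
where $\kappa=\kappa(\gamma,\eps,\delta)$ is given by
\begin{align}
1/\kappa\coloneqq\max\{s>0:\cV(s)\le1-\gamma\}.\label{eq:kappa}
\end{align}
The maximum exists, and
\begin{align}
2\,\cQ^{-1}\bigl(\sqrt{1-\gamma}\bigr)/\Delta\le\kappa\le\bar\kappa .\label{eq:bracket}
\end{align}
\item[(ii)] For every $\gamma>1/2$, the mechanism is $(\gamma,\eps,\delta)$-BDP at time $T$ if $\lambda_{\max}^{-1/2}(\cO_T)\ge\bar\kappa$.
\end{enumerate}
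\end{thm}
\begin{proof}
Let $L\coloneqq\lambda_{\max}^{1/2}(\cO_T)$.
If $L=0$, then $\beta\equiv0$ and the mechanism is BDP, so assume $L>0$.

(ii) If $h$ is $s$-regular, then $h^{-1}$ is increasing and $s$-Lipschitz, and $h^{-1}(Z)$ has distribution function $\Phi\circ h$. Therefore
\begin{align}
J(h)&\le\bP[h^{-1}(Z)-h^{-1}(Z')>\Delta]\nonumber\\
&\le\bP[s(Z-Z')>\Delta]=\cQ\bigl(\Delta/(\sqrt2s)\bigr).\label{eq:upper}
\end{align}
For $s=L\le1/\bar\kappa$ this is at most $1-\gamma$, and Lemma~\ref{lem:reduction} applies.

(i) Let $\mathcal I\coloneqq\{s>0:\cV(s)\le1-\gamma\}$.
Every $s\in\mathcal I$ satisfies \eqref{eq:product}.
In the first case of \eqref{eq:range} this is Lemma~\ref{lem:triangle}, and in the second it holds because $x_-\ge x_+$.
By Lemma~\ref{lem:comparison},
\begin{align}
J(h)\le1-\gamma\quad\text{if $s\in\mathcal I$ and $h$ is $s$-regular}.\label{eq:key}
\end{align}
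Together with Lemma~\ref{lem:reduction}, this shows that the mechanism is BDP if and only if $L\in\mathcal I$.

It remains to identify $\mathcal I$.
If $0<s'\le s\in\mathcal I$, then each $(x-b)/s'$ is $s$-regular, so $s'\in\mathcal I$ by \eqref{eq:key}.
For fixed $b$, the probability in \eqref{eq:V} is lower semicontinuous in $s$ by Fatou's lemma.
Hence so is $\cV$, and $\mathcal I$ is closed in $(0,\infty)$.
By \eqref{eq:upper}, $1/\bar\kappa\in\mathcal I$.
Finally, choose $x_0$ with $\psi(x_0)=x_0+\Delta$ and take $b=x_0+\Delta/2$.
The event in \eqref{eq:V} occurs when $sZ>\Delta/2$ and $sZ'<-\Delta/2$, so
\begin{align*}
\cV(s)\ge\cQ\bigl(\Delta/(2s)\bigr)^2 .
\end{align*}
Every $s\in\mathcal I$ thus satisfies $\Delta/(2s)\ge\cQ^{-1}(\sqrt{1-\gamma})$, which is positive since $\gamma>3/4$.
It follows that $\mathcal I=(0,1/\kappa]$ with $\kappa$ as in \eqref{eq:bracket}.
\end{proof}

Theorem~\ref{thm:main} strictly improves Theorem~\ref{thm:old} for every $T$ and every $\gamma>1/2$.
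Indeed, $\cR>1/\Delta$, and comparison with one degree of freedom gives $c(\gamma,T)\ge\sqrt2\,\cQ^{-1}((1-\gamma)/2)$, so $c(\gamma,T)\cR>\bar\kappa$.
The ratio $(c(\gamma,T)\cR/\bar\kappa)^2$ of the required variances grows in proportion to $(T+1)m$.
The constant $\kappa$ is computed once from the scalar integral \eqref{eq:V} and then serves for all systems.
The ratio of the two bounds in \eqref{eq:bracket} tends to $1$ as $\gamma\to1$, because $\cQ^{-1}(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$.

The next theorem covers the low confidence levels. Let
\begin{align*}
k\coloneqq\Bigl\lceil\frac1\eps\log\Bigl(1+\frac{\e^\eps-1}{\delta}\Bigr)\Bigr\rceil\ge2,\quad
\gamma_*\coloneqq\frac12+\frac1{2k}.
\end{align*}

\begin{thm}\label{thm:low}
If $\gamma\le\gamma_*$, then every mechanism, including the one without noise, is $(\gamma,\eps,\delta)$-BDP.
If $\gamma>\gamma_*$, then there is $\underline\kappa>0$, depending only on $(\gamma,\eps,\delta)$, such that every $(\gamma,\eps,\delta)$-BDP Gaussian mechanism satisfies $\lambda_{\max}^{-1/2}(\cO_T)\ge\underline\kappa$.
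\end{thm}
\begin{proof}
Let $d_0\coloneqq0$ and $d_{j+1}\coloneqq\e^\eps d_j+\delta$.
Then $d_j=\delta(\e^{j\eps}-1)/(\e^\eps-1)$, so $d_{k-1}<1\le d_k$.
The $k$ intervals $[d_0,d_1],(d_1,d_2],\dots,(d_{k-1},d_k]$ cover $[0,1]$, and any $p,p'$ in the same interval satisfy $p\le\e^\eps p'+\delta$.
A violation therefore requires $p_\cS(U_T)$ to lie in a higher interval than $p_\cS(U_T')$.
If $P_j$ is the probability of the $j$th interval, then
\begin{align*}
\beta(\cS)\le\tfrac12\Bigl(1-\sum_jP_j^2\Bigr)\le\tfrac12\Bigl(1-\frac1k\Bigr)=1-\gamma_* .
\end{align*}
This proves the first claim.

Running the recursion with a slightly larger $\delta$ gives $0=p_1<\dots<p_k<1$ with $p_{j+1}>\e^\eps p_j+\delta$.
Split $\bR$ into intervals $I_1,\dots,I_k$ of standard Gaussian measure $1/k$.
With $L$ and $\omega$ as in Lemma~\ref{lem:reduction}, multiply \eqref{eq:white} by $\omega^\top/L$.
The result is a statistic $Z_1+Z_2/L$ of the output, where $Z_1$ comes from the input and $Z_2$ from the noise.
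Let $\cS$ be the event that this statistic lies in
\begin{align*}
\bigcup_{j=1}^k\{z\in I_j:(L^2z\bmod1)<p_j\}.
\end{align*}
Then $\beta(\cS)$ depends on the mechanism only through $L$.
Fix $Z_1$ in the interior of $I_j$ and let $L\to\infty$.
The statistic lies in $I_j$ with probability tending to one.
Moreover, $(L^2Z_1+LZ_2)\bmod1$ converges in law to the uniform distribution, since its $n$th Fourier coefficient has modulus $\e^{-2\pi^2n^2L^2}$.
Hence $p_\cS(U_T)\to p_j$, and Fatou's lemma gives
\begin{align*}
\liminf_{L\to\infty}\beta(\cS)\ge\binom k2k^{-2}=1-\gamma_* .
\end{align*}
For $\gamma>\gamma_*$, BDP thus fails once $L$ exceeds a number that depends only on $(\gamma,\eps,\delta)$.
\end{proof}

\begin{rem}\label{rem:range}
The number $\gamma_0$ in Theorem~\ref{thm:main} cannot be lowered below $3/4$.
Let $\delta(1+\e^\eps)<1$, so that $k\ge3$ and $\gamma_*\le2/3$.
The event in \eqref{eq:V} requires $b+sZ>x_-$ and $b+sZ'<x_+$.
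The probabilities of these two events sum to at most $1+(x_+-x_-)/(s\sqrt{2\pi})$, so $\limsup_{s\to\infty}\cV(s)\le1/4$.
For $2/3<\gamma<3/4$ and large $L$, we therefore have $\cV(L)\le1-\gamma$, while the mechanism is not BDP by Theorem~\ref{thm:low}.
\end{rem}

\subsection{Asymptotic analysis}\label{subsec:asymptotic}
Let $G$ be the transfer function of \eqref{eq:sys}.
As in \cite[Example 5]{SIK}, let the input be generated from standard white Gaussian noise by an $m\times m$ filter $G_r$.
Let $w$ be generated from an independent standard white Gaussian noise by a $q\times q$ filter $G_w$ with nonsingular feedthrough matrix.
Both filters are causal, rational and initially at rest.
We define BDP at $T=\infty$ by Definition~\ref{def:BDP}, with $\cS$ ranging over the product $\sigma$-algebra of infinite output sequences.
The $H^\infty$ norm $\|\cdot\|_\infty$ of an unstable transfer function is taken to be infinite.

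\begin{thm}\label{thm:infinite}
Under \eqref{eq:range}, the following are equivalent.
\begin{enumerate}
\item[(a)] The mechanism is $(\gamma,\eps,\delta)$-BDP at $T=\infty$.
\item[(b)] It is $(\gamma,\eps,\delta)$-BDP at every finite $T$.
\item[(c)] $\|G_w^{-1}GG_r\|_\infty\le1/\kappa$.
\end{enumerate}
For every $\gamma>1/2$, the inequality $\|G_w^{-1}GG_r\|_\infty\le1/\bar\kappa$ implies (a) and (b).
\end{thm}
\begin{proof}
By causality, (a) implies (b).
Conversely, assume (b) and let $\cS$ be measurable.
There are events $\cS_j$, each depending on finitely many samples, such that the published sequence lies in $\cS\triangle\cS_j$ with probability tending to zero.
Then $\bE|p_{\cS_j}(u)-p_\cS(u)|\to0$, and the convergence is almost sure along a subsequence.
The inequality in \eqref{eq:beta} is strict, so Fatou's lemma along this subsequence gives $\beta(\cS)\le\liminf_j\beta(\cS_j)\le1-\gamma$.
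Thus (a) and (b) are equivalent for every $\gamma$.

Let $\Xi_T$ and $\Omega_T$ be the Toeplitz matrices of $G_r$ and $G_w$.
Then $\Sigma=\Xi_T\Xi_T^\top$ and $\Sigma_w=\Omega_T\Omega_T^\top$, so the polar decomposition gives
\begin{align*}
\lambda_{\max}^{1/2}(\cO_T)=\|\Omega_T^{-1}N_T\Xi_T\| .
\end{align*}
The matrix on the right is the Toeplitz matrix of $G_w^{-1}GG_r$.
The supremum of its norm over $T$ is the $\ell^2$ gain $\|G_w^{-1}GG_r\|_\infty$.
Theorem~\ref{thm:main} completes the proof.
\end{proof}

In particular, if $GG_r$ is stable and \eqref{eq:range} holds, i.i.d.\ noise $w(t)\sim\cN(0,\sigma^2I)$ gives BDP over the infinite horizon exactly when $\sigma\ge\kappa\|GG_r\|_\infty$.
No rescaling of the privacy parameters with $T$ is needed.
The impossibility stated in the conclusion of~\cite{SIK} therefore does not hold for Definition~\ref{def:BDP}.
It does hold for a stronger property.

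\begin{rem}\label{rem:uniform}
In Definition~\ref{def:BDP}, the event $\cS$ may depend on the system, the prior and the noise law, but not on the realized pair of inputs.
To cover an attacker who knows both candidates, one must require that, with probability at least $\gamma$, the privacy inequality hold for all $\cS$ simultaneously.
The proof of Theorem~\ref{thm:old} in~\cite{SIK} gives this stronger property, whereas \eqref{eq:new} in general does not.

The stronger property also has an exact condition, which is immediate from~\cite{Balle}.
For a fixed pair, the inequality holds for all $\cS$ if and only if $|M(\xi-\xi')|\le\Delta$.
With the eigenvalues $\lambda_i$ of $\cO_T$, the condition is therefore
\begin{align}
\bP\Bigl[2\sum_i\lambda_iZ_i^2\le\Delta^2\Bigr]\ge\gamma .\label{eq:uniform}
\end{align}
By Markov's inequality, \eqref{eq:uniform} holds if $\Tr\cO_T\le(1-\gamma)\Delta^2/2$.
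Conversely, the inequality $1_{[0,1]}(t)\le\e^{1-t}$ bounds the probability in \eqref{eq:uniform} by $\e\prod_i(1+4\lambda_i/\Delta^2)^{-1/2}$.
Hence \eqref{eq:uniform} forces $\Tr\cO_T\le\e^2\Delta^2/(4\gamma^2)$.
The stronger property is thus governed by the trace of $\cO_T$, and BDP by its largest eigenvalue.
In the setting of Theorem~\ref{thm:infinite}, the trace diverges with $T$ unless $GG_r=0$.
\end{rem}

\section{Design of mechanism}\label{sec:design}

\subsection{Minimization of the noise}
In~\cite[Theorem 10]{SIK}, the noise energy is minimized subject to the sufficient condition \eqref{eq:old}.
Theorem~\ref{thm:main} allows us to take privacy itself as the constraint.

\begin{prob}\label{prob:min}
Minimize $\Tr(\Sigma_w)$ over all $\Sigma_w\succ0$ for which \eqref{eq:mech} is $(\gamma,\eps,\delta)$-BDP at time $T$.
\end{prob}

\begin{thm}\label{thm:design}
Under \eqref{eq:range}, a matrix $\Sigma_w\succ0$ is feasible for Problem~\ref{prob:min} if and only if
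\begin{align}
\Sigma_w\succeq\Sigma_w^*\coloneqq\kappa^2N_T\Sigma N_T^\top .
\end{align}
If $N_T\Sigma N_T^\top\succ0$, then $\Sigma_w^*$ is the unique optimal solution.
\end{thm}
\begin{proof}
The matrices $\cO_T=M^\top M$ and $MM^\top$ have the same largest eigenvalue.
Hence \eqref{eq:new} says that $\kappa^2MM^\top\preceq I$.
Multiplying by $\Sigma_w^{1/2}$ on both sides gives $\Sigma_w^*\preceq\Sigma_w$.
Optimality and uniqueness follow because a nonzero positive semidefinite matrix has positive trace.
\end{proof}

The shape of the noise found in~\cite{SIK} is thus optimal, while its scale drops from $c(\gamma,T)^2\cR^2$ to $\kappa^2$.

\subsection{Input noise mechanism}
Suppose now that independent noise enters with the input, so that the published sequence is
\begin{align}
Y_{v,T}=N_T(U_T+V_T),\quad V_T\sim\cN(\mu_v,\Sigma_v),\label{eq:input}
\end{align}
with $\Sigma_v\succ0$.
We make no rank assumption on $N_T$, so strictly proper systems are included.

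\begin{cor}\label{cor:input}
Under \eqref{eq:range}, the mechanism \eqref{eq:input} is $(\gamma,\eps,\delta)$-BDP at time $T$ if and only if
\begin{align}
N_T(\Sigma_v-\kappa^2\Sigma)N_T^\top\succeq0 .\label{eq:inputcond}
\end{align}
\end{cor}
\begin{proof}
The case $N_T=0$ is trivial.
Otherwise, let the rows of $P$ be an orthonormal basis of the range of $N_T$.
Publishing $Y_{v,T}$ is equivalent to publishing $PY_{v,T}$.
This is a Gaussian mechanism with matrix $PN_T$ and noise covariance $PN_T\Sigma_vN_T^\top P^\top\succ0$.
The proofs of Theorems~\ref{thm:main} and~\ref{thm:design} do not use the structure of $N_T$.
Hence BDP is equivalent to $PN_T(\Sigma_v-\kappa^2\Sigma)N_T^\top P^\top\succeq0$, which is \eqref{eq:inputcond} because $P^\top PN_T=N_T$.
\end{proof}

For $\Sigma\succ0$, the choice $\Sigma_v^*=\kappa^2\Sigma$ minimizes the covariance $N_T\Sigma_vN_T^\top$ of the output perturbation in the matrix order.
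When $u$ is the reference of a tracking loop, this is the covariance that the noise adds to the tracking error.
If the prior is generated by $G_r$, the optimal noise is white noise filtered by $\kappa G_r$.
It can be generated online without knowing $T$.

\section{Numerical example}\label{sec:example}
We take $m=1$, $\eps=100$ and $\delta=0.1$, as in the example of~\cite{SIK}.
Here $k=2$ and $\gamma_*=3/4$.
By Theorem~\ref{thm:low}, the level $\gamma=0.5$ used there needs no noise under Definition~\ref{def:BDP}, so we take $\gamma=0.95$.

Since $x_->x_+$, the constant $\kappa$ can be enclosed without integration.
The event in \eqref{eq:V} requires $b+sZ>x_-$ and $b+sZ'<x_+$.
Log-concavity of $\cQ$ then gives $\cV(s)\le\cQ((x_--x_+)/(2s))^2$.
Together with \eqref{eq:bracket},
\begin{align*}
\frac{2\,\cQ^{-1}(\sqrt{1-\gamma})}{\Delta}\le\kappa\le\frac{2\,\cQ^{-1}(\sqrt{1-\gamma})}{x_--x_+}.
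\end{align*}
We have $\cQ^{-1}(\sqrt{0.05})\approx0.760$, $\Delta\approx12.99$ and $x_--x_+\approx12.61$, so $0.116<\kappa<0.121$.

\begin{table}[!t]
\centering
\caption{Noise energy divided by signal energy for $\gamma=0.95$, $\eps=100$, $\delta=0.1$, $m=1$}
\label{tab:energy}
\begin{tabular}{ccc}
\hline
$T$ & $c(\gamma,T)^2\cR^2$ of \cite{SIK} & Optimal value $\kappa^2$\\
\hline
$10$ & $0.236$ & $<0.0147$\\
$100$ & $1.50$ & $<0.0147$\\
$1000$ & $12.9$ & $<0.0147$\\
$\to\infty$ & $\to\infty$ & $<0.0147$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:energy} compares the two designs.
Both use a multiple of the signal covariance, so the comparison is the same for every plant and prior.
At the horizon $T=100$ of~\cite{SIK}, the same BDP level is reached with less than one hundredth of the noise energy.
The saving is not tied to the large value of $\eps$.
For $T=100$, $m=1$ and $\gamma=0.95$, Theorem~\ref{thm:main}(ii) alone reduces the energy by a factor of at least
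\begin{align*}
\frac{c(\gamma,T)^2}{2\,\cQ^{-1}(0.05)^2}\approx\frac{125.5}{2.706}>46
\end{align*}
for every $\eps>0$ and $0<\delta<1/2$.

\section{Conclusion}\label{sec:conclusion}
We derived a necessary and sufficient condition for Bayesian differential privacy of Gaussian mechanisms on linear dynamical systems, valid for all $(\eps,\delta)$ and all $\gamma\ge3/4+1/(4\pi)$.
Its threshold does not depend on the horizon.
This gave the Gaussian noise of minimum energy and an exact $H^\infty$ criterion for the infinite horizon.
The exact condition remains open only when $\delta(1+\e^\eps)<1$ and $\gamma_*<\gamma<\gamma_0$.
In that range, Theorems~\ref{thm:main}(ii) and~\ref{thm:low} determine the required noise up to a factor that depends only on $(\gamma,\eps,\delta)$.

\end{document}
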